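\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tg}{\tilde{\gamma}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Gaussian couplings for subgaussian and multiplier empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a class of functions whose span is subgaussian, and let $\xi\in L_q$, $q>2$, be a multiplier that may depend on the sample point. Under a non-degeneracy condition, we couple all the partial sums of the multiplier process $f\to\sum_{i=1}^N(\xi_if(X_i)-\E\xi f)$ with those of its gaussian limit. For $q\geq4$ the uniform error is $N^{1/q}\gamma_2(F)+\gamma_1(F)$ up to logarithmic factors in $N$, and both terms are necessary.

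The main step is a Koml\'os--Major--Tusn\'ady type theorem for isotropic subgaussian vectors. Its constants do not depend on the dimension, and it assumes nothing beyond one-dimensional marginals. We also show that product processes admit no such coupling.
\end{abstract}

\section{Introduction}
Let $F$ be a class of functions on a probability space $(\Omega,\mu)$, let $X$ have law $\mu$, and let $\xi$ be a real random variable that may depend on $X$. Given independent copies $(\xi_i,X_i)$ of $(\xi,X)$, consider the empirical process and the multiplier process,
$$
f\to\sum_{i=1}^N\bigl(f(X_i)-\E f\bigr)\qquad{\rm and}\qquad f\to\sum_{i=1}^N\bigl(\xi_if(X_i)-\E\xi f\bigr).
$$
Mendelson \cite{Men} proved that if $F$ is subgaussian and $\xi\in L_q$ for some $q>2$, then the supremum of the multiplier process satisfies the upper bound one would expect of a gaussian process. His estimate involves only the $L_2$ geometry of $F$. Neither a dimension nor an envelope appears in it.

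An upper bound does not say that the process resembles a gaussian one. It gives no lower bound, no leading constant, and no information on where the supremum is attained. The central limit theorem gives all of these, but only for a fixed class and as $N\to\infty$. Our aim is to show that, for each $N$, the two processes are \emph{equal} to gaussian processes up to an error of smaller order, which is again controlled by the geometry of $F$ alone.

\subsection{Couplings and the complexity parameter}
To avoid questions of measurability, all classes are countable.

\begin{Definition}
The span of $F$ is $L$-subgaussian if $\|f\|_{\psi_2}\leq L\|f\|_{L_2}$ for every finite linear combination $f$ of elements of $F$. Here $\|f\|_{\psi_2}=\inf\{c>0:\E\exp(f^2/c^2)\leq2\}$.
\end{Definition}
The basic example is a class of linear functionals of a subgaussian random vector. In \cite{Men} the inequality is required only for differences of elements of $F\cup\{0\}$. That is not enough for a coupling, as we show in Section \ref{sec:lower}.

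\begin{Definition}
For $\beta\geq1$ and an integer $s_0\geq0$, put
$$
\tg_{s_0,\beta}(F)=\inf\sup_{f\in F}\sum_{s\geq s_0}2^{s/\beta}{\rm dist}_{L_2}(f,F_s)+2^{s_0/\beta}\sup_{f\in F}\|f\|_{L_2},
$$
where the infimum is over sequences of sets $F_s\subset F$ with $|F_s|\leq2^{2^s}$.
\end{Definition}
These are Talagrand's functionals \cite{Tal}, truncated as in \cite{Men}. In this notation, Mendelson's inequality for a subgaussian class says that with high probability,
\begin{equation}\label{eq:men}
\sup_{f\in F}\Bigl|\sum_{i=1}^N\bigl(\xi_if(X_i)-\E\xi f\bigr)\Bigr|\leq c(q,L)\|\xi\|_{L_q}\sqrt N\,\tg_{s_0,2}(F).
\end{equation}
To improve on \eqref{eq:men} by chaining, one needs a \emph{single} coupling for which the error in \emph{every} direction $f$ is much smaller than $\sqrt N\|f\|_{L_2}$, with exponential tails.

For one function this is the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}, which gives an error of order $\log N$. Its extensions to $\R^n$ by Einmahl \cite{Ein} and Zaitsev \cite{Zai} keep that rate, but the best of these constants grow like a power of $n$. Even for smooth and almost gaussian laws, the bound of G\"otze and Zaitsev \cite{GZ} on each coordinate carries a factor $n^{3/2}$. Accordingly, the couplings for general empirical processes in \cite{Kol,Rio,BM,CMU} have rates that deteriorate with the dimension of the sample space or with the size of a finite net.

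Bounds on the Wasserstein distance \cite{Zhai,EMZ,FSWW} concern a single sum and the average of the squared error over all directions. They involve the Euclidean norm of the summands, which is of order $\sqrt n$ for an isotropic vector, unless one assumes more structure, such as a Poincar\'e inequality \cite{CFP}. Closest in spirit to what is needed here is the work of Ruan \cite{Ruan}, where one coupling controls the mean square errors of all coordinates. Finally, there are sharp comparisons between the laws of the two suprema (see \cite{CCKK} and references therein), but these do not couple the processes.

\subsection{The main results}
In all the statements the probability space may be enlarged. We begin with random vectors.

\begin{Theorem}\label{thm:vector}
For every $L$ there is a constant $c(L)$ for which the following holds. Let $X$ be a centred random vector in $\R^n$ with identity covariance, and assume that $\|\inr{X,t}\|_{\psi_2}\leq L|t|$ for all $t$. For every $N\geq2$ there are independent standard gaussian vectors $G_1,\dots,G_N$ such that for all $k\leq N$, $t\in\R^n$ and $p\geq1$,
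$$
\Bigl\|\sum_{i=1}^k\inr{X_i-G_i,t}\Bigr\|_{L_p}\leq c(L)\bigl(p+\sqrt p\log N\bigr)|t|.
$$
\end{Theorem}
The law of $X$ may be discrete and its coordinates may be dependent in any way. To see what the theorem gives for the Euclidean norm, sum over an orthonormal basis and take $p=2u$, where $u\geq\log(2N)$. With probability at least $1-e^{-u}$,
$$
\max_{k\leq N}\Bigl|\sum_{i=1}^k(X_i-G_i)\Bigr|\leq c_1(L)\sqrt n\,\bigl(u+\sqrt u\log N\bigr).
$$
For a vector of random signs the factor $\sqrt n$ is needed already at $k=1$.

\begin{Theorem}\label{thm:empirical}
Let $F$ be a class of mean-zero functions whose span is $L$-subgaussian, and let $N\geq2$. There are independent centred gaussian processes $G_1,\dots,G_N$ on $F$, with $\E G_i(f)G_i(g)=\E fg$, for which the following holds. Whenever $2^{s_0}\geq\log(2N)$, with probability at least $1-\exp(-2^{s_0})$,
$$
\max_{k\leq N}\sup_{f\in F}\Bigl|\sum_{i=1}^k\bigl(f(X_i)-G_i(f)\bigr)\Bigr|\leq c(L)\bigl(\tg_{s_0,1}(F)+\tg_{s_0,2}(F)\log N\bigr).
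$$
\end{Theorem}
If $2^{s_0}\geq\log^2N$, the first term dominates the second. The error is then at most $2c(L)\tg_{s_0,1}(F)$, and in general this is optimal up to the constant.

Next we turn to multipliers. For $q>2$ set
$$
\alpha=\max\Bigl\{\frac2q-\frac12,0\Bigr\}<\frac12,\qquad\beta=\frac1{1-\alpha}.
$$
Thus $\alpha=0$ and $\beta=1$ when $q\geq4$.

\begin{Theorem}\label{thm:multiplier}
For $q>2$, $L\geq1$ and $0<\kappa\leq1$ there is a constant $c=c(q,L,\kappa)$ for which the following holds. Let the span of $F$ be $L$-subgaussian, let $\xi\in L_q$, and assume that
\begin{equation}\label{eq:nondeg}
{\rm var}(\xi f(X))\geq\kappa^2\|\xi\|_{L_q}^2\|f\|_{L_2}^2\quad\text{for every }f\in{\rm span}(F).
\end{equation}
Let $N\geq2$, $w\geq1$ and $h=\log(wN)$. There are independent centred gaussian processes $G_1,\dots,G_N$, each with the covariance of $(\xi f(X))_{f\in F}$, such that whenever $2^{s_0}\geq\log(2N)$, with probability at least $1-w^{-q}-\exp(-2^{s_0})$,
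\begin{multline}\label{eq:main}
\max_{k\leq N}\sup_{f\in F}\Bigl|\sum_{i=1}^k\bigl(\xi_if(X_i)-\E\xi f-G_i(f)\bigr)\Bigr|\\
\leq c\|\xi\|_{L_q}\Bigl(hwN^{1/q}\,\tg_{s_0,2}(F)+h^{5/2}N^{\alpha}\,\tg_{s_0,\beta}(F)\Bigr).
\end{multline}
If $q>4$, one may replace $h^{5/2}$ by $h^{1/2}$.

Without \eqref{eq:nondeg}, the same holds for any $0<\kappa\leq1$, once the term $c_0\kappa\|\xi\|_{L_q}\sqrt N\tg_{s_0,2}(F)$ is added to the right-hand side. Here $c_0$ is an absolute constant.
\end{Theorem}

Condition \eqref{eq:nondeg} holds, for example, if ${\rm var}(\xi|X)\geq\kappa^2\|\xi\|_{L_q}^2$ almost surely. Some comments on the conclusion are in order.
\begin{description}
\item{$\bullet$} Suppose that $F$ consists of $e^D$ functions in the unit ball of $L_2$, with $D\geq\log(2N)$. Then \eqref{eq:men} is of order $\sqrt{ND}$. Up to logarithmic factors, \eqref{eq:main} is smaller by the factor $N^{1/q-1/2}+(D/N)^{1/2-\alpha}$. So for every $q>2$ the coupling remains informative almost up to $D\sim N$.
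\item{$\bullet$} For $q\geq4$, each of the two terms in \eqref{eq:main} is necessary up to logarithmic factors. For gaussian $X$, the first is necessary for every class of linear functionals and every $q>2$.
\item{$\bullet$} Product processes, which are the other subject of \cite{Men}, behave differently. For two classes of cardinality $O(N)$ with subgaussian spans, every coupling may have an error of order $\sqrt N$.
\end{description}
The last two claims are proved in Section \ref{sec:lower}. We do not claim that the powers of $\log N$ are optimal: on the real line, Theorem \ref{thm:vector} gives $\log^{3/2}N$ where \cite{KMT} gives $\log N$. Nor do we know whether the additional term in the degenerate case can be removed.

\vskip0.3cm
The proof has three parts. In Section \ref{sec:absorb} we show that an independent gaussian walk of large enough variance can \emph{absorb} a subgaussian walk: their sum is almost a gaussian walk. In Section \ref{sec:grow} we start from a negligible gaussian walk, let it absorb a few summands, and use the larger gaussian walk that results to absorb more. After $O(\log N)$ stages every summand has been used. In Section \ref{sec:proofs} the bounded part of the multiplier is treated in this way, and the outcome absorbs the remaining part, one quantile at a time.

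The first part rests on two recent results: van Handel's form of Talagrand's subgaussian comparison theorem \cite{vH} (see also \cite{ST}), and the martingale coupling that Hua, Song and Tudose \cite{HST} used to solve Talagrand's convexity problem. Lemma \ref{lem:rep} is a variant of their argument. Martingale embeddings were applied to the central limit theorem in \cite{EMZ}. The dyadic splitting of time comes from \cite{KMT}, and smoothing by summands that have already been replaced is the idea behind Lindeberg's method. Our use of hypercontractivity along a chain follows the checkerboard estimates of \cite{GRS}.

\vskip0.3cm
We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the order on symmetric matrices, and $a\lesssim b$ if $a\leq cb$. The constants are absolute in Section \ref{sec:absorb}; later we specify what they depend on. A random element is \emph{built from} $W$ if it is a function of $W$ and of new randomness that is independent of everything introduced before. We use the standard transfer principle \cite[Theorem 6.10]{Kal}: if $(W',V')$ takes values in a Polish space and $W$ has the law of $W'$, then one can build $V$ from $W$ so that $(W,V)$ has the law of $(W',V')$.

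\section{Absorbing a subgaussian walk}\label{sec:absorb}
\subsection{Subgaussian vectors and random covariances}
In this subsection $G$, $G'$ and $Z$ denote standard gaussian vectors in $\R^n$.

\begin{Definition}
A random vector $Y$ is $K$-dominated if $\E\phi(2Y)\leq\E\phi(KG)$ for every convex $\phi:\R^n\to\R$. A pair $(\omega,Y)$ is $K$-dominated if $\omega$ takes finitely many values and, conditionally on each one of them, $Y$ is $K$-dominated.
\end{Definition}
A $K$-dominated vector is centred and satisfies $\|\inr{Y,t}\|_{\psi_2}\lesssim K|t|$. We need the following two facts.

\begin{Theorem}\label{thm:known}
\begin{description}
\item{(1)} {\rm \cite[Theorem 1.1]{vH}} If $Y$ is centred and $\|\inr{Y,t}\|_{\psi_2}\leq\sigma|t|$ for all $t$, then $Y$ is $c\sigma$-dominated, where $c$ is an absolute constant.
\item{(2)} {\rm \cite[Proposition 3.3]{HST}, \cite{Caf}} If $Y$ is $1$-dominated and takes finitely many values, there is a coupling of $Y$ and $G$ with $\E(G|Y)=Y$, in which the law of $G$ given $Y=y$ has a log-concave density with respect to the standard gaussian measure. By Caffarelli's theorem, that law is the image of the standard gaussian measure under a $1$-Lipschitz map $\Psi_y$.
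\end{description}
\end{Theorem}

\begin{Lemma}\label{lem:rep}
Let $Y$ be $K$-dominated. There is a pair $(G,B)$, where $B$ is a random matrix with $0\preceq B\preceq K^2I$ and $\E B=\Cov Y$, for which
$$
Y+KZ\stackrel{d}{=}KG+B^{1/2}G'.
$$
Here $Z$ is independent of $Y$, and $G'$ is independent of $(G,B)$.
\end{Lemma}
\proof We may take $K=1$. Assume first that $Y$ takes finitely many values. Let $W$ be a Brownian motion in $\R^n$ that is independent of $Y$. By Theorem \ref{thm:known}, $G=\Psi_Y(W_1)$ is standard gaussian and $\E(G|Y)=Y$. It\^o's formula gives
$$
G=Y+\int_0^1J_s\,dW_s,\qquad J_s=\E\bigl(D\Psi_Y(W_1)\,\big|\,Y,W_s\bigr),
$$
and $\|J_s\|_{op}\leq1$. Put $B=I-\int_0^1J_sJ_s^Tds$, so that $0\preceq B\preceq I$. For $t\in\R^n$, the variable $\exp(\inr{G-Y,t}-\frac12\inr{(I-B)t,t})$ is the terminal value of an exponential martingale with a bounded integrand. Its mean given $Y$ is therefore $1$, and
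$$
\E\exp\Bigl(\inr{G,t}+\frac12\inr{Bt,t}\Bigr)=\E\exp\Bigl(\inr{Y,t}+\frac12|t|^2\Bigr).
$$
These are the Laplace transforms of $G+B^{1/2}G'$ and of $Y+Z$.

A general $Y$ is the limit of its conditional expectations on finite partitions, and these are $1$-dominated by Jensen's inequality. The corresponding pairs $(G,B)$ are tight, and the identity passes to a weak limit. Finally, $\E B=\Cov Y$ follows by comparing the covariances of the two sides.
\endproof

The matrix $B$ may depend on $G$. Still, in a sum of independent copies, the only thing that prevents the right-hand side from being gaussian is the fluctuation of the matrices $B_i$. We remove it by a linear map that acts on the entire path.

\subsection{Coupling two gaussian walks}
\begin{Lemma}\label{lem:flow}
Let $C_0,C_1\succeq aI$ for some $a>0$, and let $E$ be a matrix with $E+E^T=C_1-C_0$. There is a matrix $T$, depending continuously on $(C_0,E)$, such that if $\zeta\sim N(0,C_0)$ then $T\zeta\sim N(0,C_1)$, and for every $z$,
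$$
\|\inr{T\zeta-\zeta,z}\|_{L_2}\leq|Ez|/\sqrt a.
$$
\end{Lemma}
\proof Put $C_u=(1-u)C_0+uC_1$ and solve $T_u'=E^TC_u^{-1}T_u$ with $T_0=I$. Both $T_uC_0T_u^T$ and $C_u$ solve the linear equation $P'=E^TC_u^{-1}P+PC_u^{-1}E$ with $P_0=C_0$, so they coincide. Hence $\inr{T_u'\zeta,z}=\inr{T_u\zeta,C_u^{-1}Ez}$ has variance $\inr{C_u^{-1}Ez,Ez}\leq|Ez|^2/a$. Take $T=T_1$ and integrate over $u\in[0,1]$.
\endproof

We are free to choose $E$, and we take it to be triangular with respect to dyadic scales. Identify $(\R^n)^M$ with $\R^M\otimes\R^n$, and let $1_k\in\R^M$ be the indicator of $\{1,\dots,k\}$.

\begin{Lemma}\label{lem:haar}
Let $M=2^m$. There are $M\times M$ matrices $A_1,\dots,A_M$ with $\|A_k\|_{op}\lesssim1$ and $\|A_k\|_{HS}^2\lesssim\log(2M)$ for which the following holds. For every symmetric block diagonal matrix $D={\rm diag}(D_1,\dots,D_M)$ there is a matrix $E$, depending linearly on $D$, with $E+E^T=D$ and
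$$
E(1_k\otimes t)=\sum_{i=1}^MA_ke_i\otimes D_it\qquad(k\leq M,\ t\in\R^n).
$$
\end{Lemma}
\proof For $0\leq l\leq m$, let $P_l$ be the projection in $\R^M$ that averages over dyadic intervals of length $2^l$. Put $P_{m+1}=0$ and $Q_l=P_l-P_{l+1}$, and let these operators act on the first factor of $\R^M\otimes\R^n$. Set
$$
E=\sum_{l=0}^m\Bigl(P_{l+1}+\frac12Q_l\Bigr)DQ_l.
$$
Since $P_{l+1}=\sum_{l'>l}Q_{l'}$ and $\sum_lQ_l=I$, we have $E+E^T=\sum_{l,l'}Q_{l'}DQ_l=D$. The required formula holds with
$$
A_k=\sum_{l=0}^m\frac12(P_l+P_{l+1})\,{\rm diag}(Q_l1_k).
$$
The vector $Q_l1_k$ is bounded by $1$. It vanishes outside the dyadic interval of length $\min\{2^{l+1},M\}$ that contains $k$. So the $(i,i')$ entry of the $l$-th summand is at most $2^{-l}$ in absolute value, and it vanishes unless $i$ and $i'$ both lie in that interval. Writing $r_i=1+|i-k|$, the latter forces $2^{l+1}\geq\max\{r_i,r_{i'}\}$. Therefore
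$$
|A_k(i,i')|\leq4/\max\{r_i,r_{i'}\}.
$$
Each value of $r_i$ occurs at most twice, and summing the squares gives the Hilbert--Schmidt bound. Also, $\sum_{i'}r_{i'}^{-1/2}/\max\{r_i,r_{i'}\}\leq8r_i^{-1/2}$, so $\|A_k\|_{op}\leq32$ by Schur's test.
\endproof

\subsection{The absorption step}
\begin{Theorem}\label{thm:absorb}
Let $(\omega_i,Y_i)_{i\leq M}$ be independent copies of a $K$-dominated pair, and put $\Sigma=\Cov Y_1$. Let $(U_i)_{i\leq M}$ be independent $N(0,\Gamma)$ vectors, independent of these pairs, where $\Gamma\succeq2aI$ and $a\geq K^2$. Set $\tau=K^2/\sqrt a$.

From $(\omega_i,Y_i,U_i)_{i\leq M}$ one can build independent $N(0,\Gamma+\Sigma)$ vectors $(V_i)_{i\leq M}$, which are independent of $(\omega_i)_{i\leq M}$, such that $\Delta_k=\sum_{i\leq k}(Y_i+U_i-V_i)$ satisfies the following for all $k\leq M$, $|t|=1$ and $p\geq1$:
\begin{align}
\E\exp(\lambda\inr{\Delta_k,t})&\leq\exp\bigl(c_1\lambda^2\tau^2\log(2M)\bigr)\quad\text{for }|\lambda|\leq c_2/\tau,\label{eq:mgf}\\
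\|\inr{\Delta_k,t}\|_{L_p}&\lesssim\tau\min\bigl\{p+\sqrt{p\log(2M)},\sqrt{pM}\bigr\}.\label{eq:mom}
\end{align}
\end{Theorem}
\proof By adding independent copies we may assume that $M$ is a power of $2$. Apply Lemma \ref{lem:rep} for each value of $\omega_1$. On an auxiliary space this yields independent triples $(\omega_i,G_i,B_i)$, in which $G_i$ is standard gaussian and independent of $\omega_i$. Also $\E B_i=\Sigma$, because $Y_i$ is conditionally centred.

Put $\Gamma'=\Gamma-K^2I\succeq aI$. Let $\zeta=(\zeta_i)_{i\leq M}$ consist of independent $N(0,\Gamma'+\Sigma)$ vectors, independent of the triples. Take $E$ from Lemma \ref{lem:haar} for $D_i=B_i-\Sigma$, and take $T$ from Lemma \ref{lem:flow} for
$$
C_0={\rm diag}(\Gamma'+\Sigma)_{i\leq M},\qquad C_1={\rm diag}(\Gamma'+B_i)_{i\leq M}.
$$
Given the triples, the vectors $(T\zeta)_i$ are independent, with laws $N(0,\Gamma'+B_i)$. By Lemma \ref{lem:rep},
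$$
\bigl(\omega_i,KG_i+(T\zeta)_i\bigr)_{i\leq M}\stackrel{d}{=}(\omega_i,Y_i+U_i)_{i\leq M},
$$
and by the transfer principle we may assume that the two sides are equal. Set $V_i=KG_i+\zeta_i$. These vectors have the required law and are independent of $(\omega_i)$. Moreover, $\inr{\Delta_k,t}=\inr{T\zeta-\zeta,1_k\otimes t}$.

Thus, given the triples, $\inr{\Delta_k,t}$ is a centred gaussian variable with variance at most $|\sum_ix_i|^2/a$, where
$$
x_i=A_ke_i\otimes(B_i-\Sigma)t.
$$
The $x_i$ are independent and centred, and $|(B_i-\Sigma)t|\leq K^2$. Their Gram matrix $\mathcal K$ therefore satisfies
$$
\|\mathcal K\|_{op}\leq K^4\|A_k\|_{op}^2\lesssim K^4,\qquad{\rm tr}\,\mathcal K\leq K^4\|A_k\|_{HS}^2\lesssim K^4\log(2M).
$$
In particular $|\sum_ix_i|^2\lesssim K^4M$, which gives the second bound in \eqref{eq:mom}.

Fix the $x_i$, let $\eps_i$ be independent random signs and let $g$ be a standard gaussian vector. If $s\geq0$ and $4s\|\mathcal K\|_{op}\leq1$, then
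\begin{align*}
\E_\eps e^{s|\sum\eps_ix_i|^2}&=\E_g\E_\eps e^{\sqrt{2s}\sum\eps_i\inr{x_i,g}}\leq\E_ge^{s\sum\inr{x_i,g}^2}\\
&=\det(I-2s\mathcal K)^{-1/2}\leq e^{2s\,{\rm tr}\,\mathcal K}.
\end{align*}
By symmetrization,
$$
\E e^{\lambda\inr{\Delta_k,t}}\leq\E e^{\lambda^2|\sum x_i|^2/2a}\leq\E e^{2\lambda^2|\sum\eps_ix_i|^2/a}.
$$
Taking $s=2\lambda^2/a$ proves \eqref{eq:mgf}. The first bound in \eqref{eq:mom} is the usual moment form of \eqref{eq:mgf}.
\endproof

\section{Growing the gaussian walk}\label{sec:grow}
We now dispense with the auxiliary vectors $U_i$. The next result implies Theorem \ref{thm:vector}, by Theorem \ref{thm:known}(1) and with constant $\omega$. In this section the constants depend only on $K$.

\begin{Theorem}\label{thm:grow}
Let $(\omega_i,Y_i)_{i\leq N}$ be independent copies of a $K$-dominated pair with $\Cov Y_1=I$, where $N\geq2$. From these pairs one can build independent standard gaussian vectors $(G_i)_{i\leq N}$, which are independent of $(\omega_i)_{i\leq N}$, such that for all $k\leq N$, $|t|=1$ and $p\geq1$,
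$$
\Bigl\|\sum_{i\leq k}\inr{Y_i-G_i,t}\Bigr\|_{L_p}\lesssim p+\sqrt p\log N.
$$
\end{Theorem}
\proof We may assume that $K$ is an integer and that the sequence of pairs is infinite. Put
$$
v=2K^2,\quad b=2v+1,\quad\theta=1-\frac1b,\quad\rho=\Bigl(\frac{2v+1}{2v+2}\Bigr)^{1/2},\quad\eta_r=\frac{\theta^r}{b}.
$$
All Brownian motions below are standard, take values in $\R^n$ and are indexed by $[0,N]$.

\vskip0.2cm
\noindent{\bf Splitting the sample.} Let class $0$ consist of every $b$-th positive integer. For $r\geq1$, let class $r$ consist of every $b$-th integer among those that belong to no earlier class. Let $n_r(k)$ be the number of members of class $r$ in $[1,k]$. Then $n_r(k)=\lfloor k_r/b\rfloor$, where $k_0=k$ and $k_{r+1}=k_r-\lfloor k_r/b\rfloor$. Since $\theta k_r\leq k_{r+1}\leq\theta k_r+1$, we have $0\leq k_r-\theta^rk\leq b$, and so
\begin{equation}\label{eq:count}
|n_r(k)-\eta_rk|\leq1.
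\end{equation}
Let $R\lesssim\log N$ be the first integer with $\theta^RN\leq1$. At most $b+1$ integers in $[1,N]$ lie outside the classes $0,\dots,R$. Write $S_r(k)$ for the sum of the $Y_i$ over the members $i\leq k$ of class $r$.

\vskip0.2cm
\noindent{\bf The construction.} We proceed in the order $r=R,R-1,\dots,0$. Stage $r$ receives a Brownian motion $U_r$ that is independent of the classes $0,\dots,r$. The initial one, $U_R$, is independent of the whole sample.

Apply Theorem \ref{thm:absorb}, with $a=K^2$, to the first $N$ pairs of class $r$ and to the unit-time increments of $\sqrt vU_r$. Interpolating by independent bridges, write the resulting vectors as the unit-time increments of $\sqrt{v+1}V_r$, where $V_r$ is a Brownian motion. Set
$$
\delta_r(k)=S_r(k)+\sqrt v\,U_r(\eta_rk)-\sqrt{v+1}\,V_r(\eta_rk).
$$
By \eqref{eq:count}, this differs from $\Delta_{n_r(k)}$ by two centred gaussian vectors with covariances at most $(v+1)I$. Hence \eqref{eq:mgf} and H\"older's inequality give
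\begin{equation}\label{eq:stage}
\E\exp(\lambda\inr{\delta_r(k),t})\leq\exp(c_1\lambda^2\log N)\quad\text{for }|\lambda|\leq c_2.
\end{equation}
If $r\geq1$, put $\bar V_r(s)=\theta^{-1/2}V_r(\theta s)$, take a new independent Brownian motion $Z_r$, and define
$$
U_{r-1}=\rho\bar V_r+\sqrt{1-\rho^2}\,Z_r,\qquad W_r=\sqrt{1-\rho^2}\,\bar V_r-\rho Z_r.
$$
These are two independent Brownian motions. The first is passed to the next stage, and the second is set aside. Since $(v+1)\theta\rho^2=v$ and $(v+1)\theta(1-\rho^2)=\theta/2$,
$$
\sqrt{v+1}\,V_r(\eta_rk)=\sqrt v\,U_{r-1}(\eta_{r-1}k)+\sqrt{\theta/2}\,W_r(\eta_{r-1}k).
$$
Summing over $r$,
\begin{equation}\label{eq:telescope}
\sum_{r=0}^RS_r(k)-W(k)=\sum_{r=0}^R\delta_r(k)-\sqrt v\,U_R(\eta_Rk),
\end{equation}
where
$$
W(k)=\sqrt{v+1}\,V_0(\eta_0k)+\sqrt{\theta/2}\sum_{r=1}^RW_r(\eta_{r-1}k).
$$

We claim that at the start of stage $r$ the following are mutually independent: $U_r$; each of $W_{r+1},\dots,W_R$; the variables $\omega_i$ used so far; and the pairs not yet used. This is clear for $r=R$. It is preserved by stage $r$, because $V_r$ is built from $U_r$ and class $r$, and is independent of the $\omega_i$ of that class.

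It follows that $V_0,W_1,\dots,W_R$ and $(\omega_i)$ are independent. So $W$ is a gaussian walk that is independent of $(\omega_i)$, and the covariance of its steps is $I$ times
$$
(v+1)\eta_0+\frac12\sum_{r=1}^R\eta_r=1-\frac{\theta^{R+1}}2.
$$
Let $G_i$ be the $i$-th step of $W$ plus an independent $N(0,\frac12\theta^{R+1}I)$ vector.

Since $\theta^RN\leq1$, the partial sums of these corrections have marginals of $\psi_2$ norm $\lesssim1$. The same is true of $U_R(\eta_Rk)$, and of the sum of the at most $b+1$ unused vectors $Y_i$ with $i\leq k$. By \eqref{eq:telescope}, it remains to estimate $\sum_r\delta_r(k)$.

\vskip0.2cm
\noindent{\bf Adding the errors.} The errors $\delta_r(k)$ are dependent, but consecutive stages are separated by the noise $Z_r$. For a function $g$ on path space let $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}Z)$, where $Z$ is a Brownian motion. Nelson's hypercontractivity theorem \cite{Nel} states that $\|T_\rho g\|_{L_{1+1/\rho}}\leq\|g\|_{L_{1+\rho}}$ with respect to Wiener measure.

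Put $\Phi_r=\exp(\lambda\inr{\delta_r(k),t})$ and $g_r(U_r)=\E(\Phi_r\cdots\Phi_0\,|\,U_r)$. The stages $r-1,\dots,0$ depend on the preceding ones only through $U_{r-1}$. Therefore
$$
g_r(U_r)=\E\bigl(\Phi_r\cdot T_\rho g_{r-1}(\bar V_r)\,\big|\,U_r\bigr).
$$
Let $m=(1+\rho)/(1-\rho)$, so that $\frac1{1+\rho}=\frac1m+\frac1{1+1/\rho}$. By the inequalities of Jensen, H\"older and Nelson,
$$
\|g_r\|_{L_{1+\rho}}\leq\|\Phi_r\|_{L_m}\|g_{r-1}\|_{L_{1+\rho}},\qquad\|g_0\|_{L_{1+\rho}}\leq\|\Phi_0\|_{L_m}.
$$
Combined with \eqref{eq:stage}, this shows that for $|\lambda|\leq c_2/m$,
$$
\E\exp\Bigl(\lambda\sum_{r=0}^R\inr{\delta_r(k),t}\Bigr)\leq\prod_{r=0}^R\|\Phi_r\|_{L_m}\leq\exp\bigl(c_1m(R+1)\lambda^2\log N\bigr).
$$
Since $R\lesssim\log N$, the moment bound follows.
\endproof

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Multipliers in finite dimension}
In this subsection the constants depend only on $q$, $L$ and $\kappa$.

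\begin{Theorem}\label{thm:multivec}
Let $X\in\R^n$ satisfy $\|\inr{X,t}\|_{\psi_2}\leq L|t|$ for all $t$, let $\|\xi\|_{L_q}\leq1$, and put $Y=\xi X-\E\xi X$. Assume that $\Cov Y\succeq\kappa^2I$. Let $N\geq2$, $w\geq1$ and $h=\log(wN)$.

There are independent $N(0,\Cov Y)$ vectors $G_i$, and an event $\mathcal A$ of probability at least $1-w^{-q}$, such that for all $k\leq N$, $|t|=1$ and $p\geq\log(2N)$,
$$
\Bigl\|1_{\mathcal A}\sum_{i\leq k}\inr{Y_i-G_i,t}\Bigr\|_{L_p}\lesssim hwN^{1/q}\sqrt p+h^{5/2}N^\alpha p^{1-\alpha}.
$$
If $q>4$, one may replace $h^{5/2}$ by $h^{1/2}$.
\end{Theorem}
\proof {\bf A martingale decomposition.} Let $j_0\geq1$ be a large constant, to be fixed below. Represent $|\xi|$ as a nonincreasing function of a uniform variable $\Theta\in(0,1)$. By Markov's inequality, $|\xi|\leq\Theta^{-1/q}$.

Put $A=\{\Theta<2^{-j_0}\}$. On $A^c$, replace $\Theta$ by a new independent variable that is uniform on $[2^{-j_0},1]$. Then set $A_j=\{\Theta<2^{-j}\}$ for $j\geq0$. Thus $Pr(A_j)=2^{-j}$, and if $j\geq j_0$ then $|\xi|\leq2^{j/q}$ outside $A_j$.

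Write $s_j=2^{j/q}\sqrt j$ and fix $|t|=1$. Under $Pr(\cdot\,|A_j)$, the $L_q$ norm of $\xi$ is at most $2^{j/q}$. By Jensen's inequality, the $\psi_2$ norm of $\inr{X,t}$ under the same measure is at most $L\sqrt{j+1}$. So by H\"older's inequality,
\begin{equation}\label{eq:cond}
\E(\inr{Y,t}^2|A_j)\leq c(q,L)s_j^2\qquad(j\geq1).
\end{equation}
Let $y=\E(Y|A^c)$ and write $Y=Y'+Y''$, where
$$
Y'=(Y-y)1_{A^c},\qquad Y''=Y1_A+y1_{A^c}.
$$
These two vectors are centred and uncorrelated. By \eqref{eq:cond}, $|y|\leq c(q,L)2^{-j_0}s_{j_0}$ and $\|\inr{Y'',t}\|_{L_2}\leq c(q,L)2^{-j_0/2}s_{j_0}$. Since $q>2$, it follows that for large $j_0$,
$$
\Cov Y'\succeq(\kappa^2/4)I.
$$

Let $\mathcal G_j$ be the $\sigma$-algebra generated by $A_0,\dots,A_j$ and $Y''1_{A_j^c}$. These increase with $j$, $\mathcal G_0$ is trivial, and $A_j$ is an atom of $\mathcal G_j$. Moreover,
$$
\E(Y''|\mathcal G_j)=Y''1_{A_j^c}+\E(Y''|A_j)1_{A_j}.
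$$
The martingale difference $D_j=\E(Y''|\mathcal G_{j+1})-\E(Y''|\mathcal G_j)$ vanishes outside $A_j$ and is centred on $A_j$.

If $j<j_0$ then $\E(Y''|A_j)=(1-2^j)y$, and $D_j=\pm2^jy$ on $A_j$. If $j\geq j_0$ then, on $A_j$,
$$
D_j=Y1_{A_j\setminus A_{j+1}}+\E(Y|A_{j+1})1_{A_{j+1}}-\E(Y|A_j).
$$
In either case the $\psi_2$ norm of $\inr{D_j,t}$ under $Pr(\cdot\,|A_j)$ is at most $\sigma_j$, where
$$
\sigma_j=c(q,L)s_j\quad(j\geq j_0),\qquad\sigma_j=2^{j-j_0}\sigma_{j_0}\quad(j<j_0).
$$
Note that $\sup_j2^{-j}\sigma_j^2\to0$ as $j_0\to\infty$. We fix $j_0$ so that, in addition,
\begin{equation}\label{eq:small}
2^{-j}\sigma_j^2\leq c_*\kappa^2\quad\text{for all }j\geq0,
\end{equation}
where $c_*$ is a small absolute constant.

Let $j_1$ be the first integer $j\geq j_0$ with $2^j\geq2w^qN$, and put $H=6j_1$, which is of order $h$. Take infinitely many independent copies of all these objects, indexed by $i$. Let $\mathbb G_j$ be the $\sigma$-algebra generated by all the copies of $\mathcal G_j$. Call $i$ \emph{$j$-active} if the $i$-th copy of $A_j$ occurs.

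\vskip0.2cm
\noindent{\bf The bounded part.} Since $|\xi|\leq2^{j_0/q}$ on $A^c$, the pair $(1_A,(\Cov Y')^{-1/2}Y')$ is $K$-dominated for some $K\lesssim1$. Theorem \ref{thm:grow} provides independent $N(0,\Cov Y')$ vectors $U_i^{j_1}$, $i\leq N$, and we extend them by independent copies. Using also the trivial bound $\sqrt{Np}$, we obtain
\begin{equation}\label{eq:bulk}
\Bigl\|\sum_{i\leq k}\inr{Y_i'-U_i^{j_1},t}\Bigr\|_{L_p}\lesssim\sqrt p\log N+\min\{p,\sqrt{Np}\}\leq h\sqrt p+N^\alpha p^{1-\alpha}.
\end{equation}
Given the copies of $1_A$, the sequence $(Y_i')$ is independent of $\mathbb G_{j_1}$. The sequence $U^{j_1}$ is built from $(Y_i')$ and these indicators, and is independent of the indicators. Hence $U^{j_1}$ is independent of $\mathbb G_{j_1}$.

\vskip0.2cm
\noindent{\bf Absorbing one level.} We proceed in the order $j=j_1-1,\dots,0$. Suppose that $U^{j+1}$ is a sequence of independent $N(0,\Gamma_{j+1})$ vectors, with $\Gamma_{j+1}\succeq(\kappa^2/4)I$, and that it is independent of $\mathbb G_{j+1}$. We construct a sequence $U^j$ of the same kind, with $\Gamma_j=\Gamma_{j+1}+\Cov D_j$, that is independent of $\mathbb G_j$.

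Cover $[1,N]$ by $M=\lceil N/\ell\rceil$ consecutive blocks of length $\ell=2^jH$. The number $\nu$ of $j$-active indices in a block is binomial with mean $H$, so
\begin{equation}\label{eq:binom}
Pr(\nu>2H)\leq\E(\nu-2H)_+\leq\E2^{\nu-2H}\leq(e/4)^H\leq e^{-2j_1}\leq1/N.
\end{equation}
Let $\tilde D_{j,i}=D_{j,i}$ if $i$ is among the first $2H$ $j$-active indices of its block, and let $\tilde D_{j,i}=0$ otherwise. Let $\omega_m$ be the set of $j$-active positions in the $m$-th block. Let $\hat Y_m$ be the sum of the $\tilde D_{j,i}$ over that block, plus an independent centred gaussian vector with covariance
$$
\E(\nu-2H)_+\cdot2^j\Cov D_j\preceq(\sigma_j^2/N)I.
$$
Then $\Cov\hat Y_m=\ell\Cov D_j$. By Theorem \ref{thm:known}(1), the pair $(\omega_m,\hat Y_m)$ is $K_j$-dominated, where $K_j^2=c_1H\sigma_j^2$ and $c_1$ is absolute.

Apply Theorem \ref{thm:absorb} to these pairs and to the block sums of $U^{j+1}$, with $a=\ell\kappa^2/8$. The condition $a\geq K_j^2$ follows from \eqref{eq:small} for $c_*=1/(8c_1)$, and the parameter $\tau$ is
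$$
\tau_j\lesssim\sqrt H\,\sigma_j^22^{-j/2}.
$$
We obtain independent $N(0,\ell\Gamma_j)$ vectors $V_m$ that are independent of $(\omega_m)$. The conditional law of $(\hat Y_m)$ given $\mathbb G_j$ depends only on $(\omega_m)$, and $U^{j+1}$ is independent of $\mathbb G_{j+1}$. Therefore $(V_m)$ is independent of $\mathbb G_j$.

Let $Z_i'$ be new independent $N(0,\Cov D_j)$ vectors, put $Z_i=U_i^{j+1}+Z_i'$, and let $\bar Z_m$ be the average of the $Z_i$ over the $m$-th block. For $i$ in that block set
$$
U_i^j=V_m/\ell+Z_i-\bar Z_m,
$$
and for $i>M\ell$ use new independent $N(0,\Gamma_j)$ vectors. The deviations $Z_i-\bar Z_m$ are independent of the block sums of $U^{j+1}$, and hence of $(V_m)$ and $\mathbb G_j$ jointly. Since $V_m/\ell$ has the law of $\bar Z_m$, the sequence $U^j$ has the required properties.

Consider the error
$$
e_j(k)=\sum_{i\leq k}\bigl(\tilde D_{j,i}+U_i^{j+1}-U_i^j\bigr).
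$$
At the end of the $m$-th block it equals $\Delta_m$, minus a centred gaussian vector with covariance at most $\sigma_j^2I$. Inside a block, it differs from the linear interpolation of its two endpoint values by a partial sum of the vectors $\tilde D_{j,i}-Z_i'$, centred at their block average. The marginals of that partial sum have $\psi_2$ norm $\lesssim\sqrt H\sigma_j$. So by \eqref{eq:mom}, and since $p\geq\log(2M)$,
$$
\|\inr{e_j(k),t}\|_{L_p}\lesssim\sigma_j\sqrt{Hp}+\tau_j\min\{p,\sqrt{pM}\}.
$$
Now $M\leq1+N/2^j$ and $0\leq\alpha\leq1/2$, so the minimum is at most $\sqrt p+p\,(N/(2^jp))^\alpha$. Also $\tau_j\lesssim\sqrt H\sigma_j$ by \eqref{eq:small}. Therefore
\begin{equation}\label{eq:level}
\|\inr{e_j(k),t}\|_{L_p}\lesssim\sigma_j\sqrt{hp}+\sqrt h\,(j+1)2^{j(2/q-1/2-\alpha)}N^\alpha p^{1-\alpha}.
\end{equation}

\vskip0.2cm
\noindent{\bf Conclusion.} By orthogonality and \eqref{eq:cond},
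$$
0\preceq\Cov Y-\Gamma_0=\Cov\bigl(Y''-\E(Y''|\mathcal G_{j_1})\bigr)\preceq c\,2^{-j_1}s_{j_1}^2I.
$$
Let $G_i$ be $U_i^0$ plus an independent $N(0,\Cov Y-\Gamma_0)$ vector. Since $N\leq2^{j_1}$, these corrections contribute at most $c\,s_{j_1}\sqrt p$ to the $L_p$ norm.

Let $\mathcal A$ be the event that no $i\leq N$ is $j_1$-active, and that for each $j<j_1$ none of the blocks used at level $j$ has more than $2H$ $j$-active indices. By \eqref{eq:binom},
$$
Pr(\mathcal A^c)\leq N2^{-j_1}+j_1Ne^{-2j_1}\leq2N2^{-j_1}\leq w^{-q}.
$$
On $\mathcal A$ we have $Y_i=Y_i'+\sum_{j<j_1}\tilde D_{j,i}$ for every $i\leq N$, and hence
$$
\sum_{i\leq k}(Y_i-U_i^0)=\sum_{i\leq k}(Y_i'-U_i^{j_1})+\sum_{j<j_1}e_j(k).
$$
It remains to add \eqref{eq:bulk} and \eqref{eq:level}. We have $\sum_{j\leq j_1}\sigma_j\lesssim s_{j_1}\lesssim\sqrt h\,wN^{1/q}$. The sum $\sum_{j<j_1}(j+1)2^{j(2/q-1/2-\alpha)}$ is $\lesssim h^2$ for every $q>2$, and is $\lesssim1$ if $q>4$.
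\endproof

The assumption on $\Cov Y$ can be dropped at the following price. Take an independent standard gaussian vector $Z$, and put
$$
\xi'=\tfrac12\max\{|\xi|,1\},\qquad X'=(\xi X+\kappa Z)/\xi'.
$$
Then $\|\xi'\|_{L_q}\leq1$, $\|\inr{X',t}\|_{\psi_2}\leq(2L+4)|t|$ and $\xi'X'-\E\xi'X'=Y+\kappa Z$. Apply Theorem \ref{thm:multivec} to $(\xi',X')$, and split each resulting gaussian vector into independent parts with covariances $\Cov Y$ and $\kappa^2I$. Discarding the two auxiliary gaussian walks adds at most $c_0\kappa\sqrt{Np}$ to the bound, where $c_0$ is absolute.

\subsection{From vectors to classes}
\noindent{\bf Proof of Theorems \ref{thm:empirical} and \ref{thm:multiplier}.}
We may assume that $\|\xi\|_{L_q}=1$. For Theorem \ref{thm:empirical}, take $\xi=1$ and let $\mathcal A$ be the whole space.

Apply the Gram--Schmidt procedure to $F$. This gives an orthonormal sequence $(\varphi_j)$ in ${\rm span}(F)$, such that every $f\in{\rm span}(F)$ is a finite sum $\sum t_j\varphi_j$ with $|t|=\|f\|_{L_2}$. For each $n$, apply Theorem \ref{thm:vector} or Theorem \ref{thm:multivec} to the vector $(\varphi_j(X))_{j\leq n}$.

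If the sequence $(\varphi_j)$ is infinite, pad the vectors with zeros, and view $(1_{\mathcal A},(Y_i)_{i\leq N},(G_i)_{i\leq N})$ as a random element of $\{0,1\}\times(\R^{\mathbb N})^{2N}$. The law of each real coordinate is eventually constant in $n$, so these elements are tight. A weak limit has the correct laws for $(Y_i)$ and for $(G_i)$. It inherits the bound on $Pr(\mathcal A)$ and, by lower semicontinuity, the moment bounds, because none of them depends on $n$. Transfer this limit to the original sample.

Let $\Delta_k(f)$ be the resulting error at time $k$. It is linear in $f\in{\rm span}(F)$, and for $p\geq\log(2N)$,
\begin{equation}\label{eq:increments}
\|1_{\mathcal A}\Delta_k(f)\|_{L_p}\leq\bigl(a_1\sqrt p+a_2p^{1/\beta}\bigr)\|f\|_{L_2}.
\end{equation}
Here $a_1$ and $a_2$ are the coefficients in the relevant finite-dimensional estimate, and $\beta=1$ in the case of Theorem \ref{thm:empirical}.

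Assume that $\tg_{s_0,2}(F)$ and $\tg_{s_0,\beta}(F)$ are finite. Take an almost optimal sequence for each of them, and let $F_s$ be the union of the two $s$-th sets. Let $\pi_sf$ be a nearest point to $f$ in $F_s$. For $s\geq s_0$, the set
$$
\mathcal L_s=F_s\cup(F_{s+1}-F_s)
$$
satisfies $N|\mathcal L_s|\leq\exp(6\cdot2^s)$. Apply Markov's inequality and \eqref{eq:increments} with $p=8\cdot2^s$ to every $g\in\mathcal L_s$ and $k\leq N$. Outside an event of probability at most $\sum_{s\geq s_0}\exp(-2\cdot2^s)\leq\exp(-2^{s_0})$, we obtain
$$
1_{\mathcal A}|\Delta_k(g)|\leq8e\bigl(a_12^{s/2}+a_22^{s/\beta}\bigr)\|g\|_{L_2}\qquad(s\geq s_0,\ g\in\mathcal L_s,\ k\leq N).
$$
The series $f=\pi_{s_0}f+\sum_{s\geq s_0}(\pi_{s+1}f-\pi_sf)$ converges in $L_2$. By \eqref{eq:increments}, $1_{\mathcal A}\Delta_k$ may almost surely be applied to it term by term. Since $F$ is countable, summing gives
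$$
1_{\mathcal A}\max_{k\leq N}\sup_{f\in F}|\Delta_k(f)|\leq c\bigl(a_1\tg_{s_0,2}(F)+a_2\tg_{s_0,\beta}(F)\bigr)
$$
for an absolute constant $c$. This proves both theorems.
\endproof

\subsection{Lower bounds, and the product process}\label{sec:lower}
Each of the following three estimates holds for \emph{every} coupling.

\vskip0.2cm
\noindent{\bf The term $N^{1/q}\gamma_2$.} Let $X$ be standard gaussian in $\R^n$, let $F$ be any bounded class of linear functionals, and put $\|x\|=\sup_{f\in F}|f(x)|$. Let $\xi$ be symmetric and independent of $X$, with $|\xi|=N^{1/q}$ with probability $1/N$ and $|\xi|=1$ otherwise. The assumptions of Theorem \ref{thm:multiplier} hold with absolute $L$ and $\kappa$.

By the Paley--Zygmund inequality, with probability at least an absolute constant $c>0$, some $i\leq N$ has $\|\xi_iX_i\|\geq\frac12N^{1/q}\E\|X\|$. By gaussian concentration, with probability at least $1-1/N$ all the gaussian steps have norm at most $c_1\sqrt{\log N}\,\E\|X\|$. The difference of two corresponding steps is at most twice the maximal error. So for $N\geq N_0(q)$, with probability at least $c/2$, that error is at least
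$$
\tfrac18N^{1/q}\E\|X\|.
$$
By the majorizing measures theorem \cite{Tal}, $\tg_{s_0,2}(F)\leq c_2\sqrt{\log N}\,\E\|X\|$ when $2^{s_0}$ is of order $\log N$.

\vskip0.2cm
\noindent{\bf The term $\gamma_1$.} Let $X$ be uniform on $\{-1,1\}^n$, let $\xi=1$, and let $F$ consist of the $n$ coordinates. Assume that $\log^2N\leq\log n\leq N$. Choosing $2^{s_0}$ of order $\log n$, Theorem \ref{thm:empirical} bounds the error by $c\log n$.

Put $k=\lfloor\frac14\log n\rfloor$. Every coordinate of $\sum_{i\leq k}X_i$ is at most $k$. With probability tending to $1$ as $n\to\infty$, some coordinate of $\sum_{i\leq k}G_i$ exceeds $\sqrt{k\log n}\geq2k$. The error is then at least $k$.

\vskip0.2cm
\noindent{\bf The product process.} Let $X=(x,y)$ be uniform on $\{-1,1\}^{2n}$, where $n=36N$. Let $F_1$ consist of the coordinates of $x$, and $F_2$ of those of $y$. The span of $F_1\cup F_2$ is subgaussian with an absolute constant.

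The product process $(f,g)\to\sum_{i\leq N}f(X_i)g(X_i)$ on $F_1\times F_2$ is an $n\times n$ matrix $S$ of rank at most $N$. Its gaussian counterpart is $\sqrt N\Xi$, where $\Xi$ has independent standard gaussian entries. With probability tending to $1$, $\|\Xi\|_{HS}^2\geq n^2/2$ and $\|\Xi\|_{op}^2\leq9n$. On that event, the Eckart--Young theorem gives
$$
\|S-\sqrt N\Xi\|_{HS}^2\geq N\bigl(\|\Xi\|_{HS}^2-N\|\Xi\|_{op}^2\bigr)\geq Nn^2/4.
$$
So some entry of the error is at least $\sqrt N/2$ in absolute value, although the $\gamma_1$ and $\gamma_2$ functionals of both classes are $O(\log N)$.

The products $x_jy_l$ are orthonormal and bounded, so their differences are subgaussian in the sense of \cite{Men}. By Bonami's inequality, their span satisfies $\|f\|_{L_p}\leq p\|f\|_{L_2}$ for $p\geq2$. The example therefore shows two more things about Theorem \ref{thm:empirical}. The subgaussian assumption cannot be restricted to differences, and, unlike in \cite{KMT}, it cannot be weakened to a subexponential one.

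\end{document}
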